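# The conic dual algorithm converges without constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Malick's conic dual algorithm projects a point onto the intersection of a closed convex cone and an affine subspace by running BFGS, with a Wolfe line-search, on a Lagrangian dual. Its convergence theorem requires the Slater condition. We remove this condition without changing the algorithm. For every feasible problem, the whole primal sequence converges to the projection, even if the dual has no solution. For every infeasible problem, the dual values tend to infinity, along the iterates or along a search ray. The cone may be replaced by any nonempty closed convex subset of a Hilbert space.

The dual error and the squared primal error are $O(1/k)$ if a dual solution exists, and $O(k^{-q/(2-q)})$ under a Hölder error bound of exponent $q$. These exponents are attained by suitable cones in $\mathbb R^5$. For feasible semidefinite least-square problems, we obtain upper bounds whose exponents depend only on the singularity degree.

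**Key-words:** Conic least-squares, Lagrangian duality, BFGS, constraint qualification, error bound, singularity degree.

# 1 Introduction, motivation

## 1.1 To project without a Slater point

Suppose that projecting onto a cone is easy, and that affine constraints are added. Malick [Mal01, Mal04] proposed to dualize the affine constraints alone and to maximize the resulting smooth concave function by BFGS. His convergence result [Mal01, Theorem 5.4] states that, under the Slater condition, some primal iterate comes within any prescribed distance of the projection. The proof rests on the boundedness of the dual iterates. Many semidefinite models have no Slater point [DW17], and their dual supremum may then be unattained.

The general theory of BFGS does not cover this situation. It goes back to Powell [Pow76] and Byrd and Nocedal [BN89]. The closest result we know is that of Ding, Jin, Yang and Zhou [DJYZ26, Theorem 3.1], for convex functions that are bounded below and have a Lipschitz gradient. They bound the smallest gradient norm by $O(k^{-1/2})$. They also obtain the rate $O(1/k)$ for the values, provided that a minimizer exists and that the ratio of the optimality gap to the gradient norm is bounded on the initial sublevel set. Each of these two assumptions can fail for $2\times2$ matrices (Subsection 1.3).

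The dual Newton method of Qi and Sun [QS06] converges quadratically under nondegeneracy, a property that is lost without a Slater point [IJTW24]. Dykstra's algorithm, which is a dual gradient method here [HM11], needs no constraint qualification [BD86]. To our knowledge, no such guarantee was available for BFGS.

We have two goals:

1. to prove that the conic dual algorithm solves every feasible problem and reveals every infeasible one (Theorem 4.1);
2. to determine its worst-case convergence exponents when a dual solution exists or a Hölder error bound holds (Theorems 4.2 and 5.1).

Section 2 collects the duality facts we need. Section 3 contains the main new ingredient, an estimate of the distance from the dual iterates to an arbitrary multiplier, measured in the BFGS metric. Convergence and rates follow in Section 4. Section 5 constructs the matching examples, and Section 6 treats the semidefinite case.

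## 1.2 Basic notation and terminology

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces and $m=\dim\mathcal Y\in\{1,2,\dots,\infty\}$. The set $\mathcal K\subset\mathcal X$ is nonempty, closed and convex. It is a cone only when we say so. The projection $p_{\mathcal K}$ is 1-Lipschitzian, and $p_{\mathcal K}(w)$ is the unique point of $\mathcal K$ such that
$$\langle w-p_{\mathcal K}(w),\,p_{\mathcal K}(w)-x\rangle\ge0\quad\text{for all }x\in\mathcal K .$$
We write $u\otimes u$ for the operator $z\mapsto\langle u,z\rangle u$. For positive sequences, $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants.

## 1.3 Formulation

Let $\mathcal A:\mathcal X\to\mathcal Y$ be linear and bounded, $b\in\mathcal Y$ and $c\in\mathcal X$. The primal problem is
$$v^*=\inf_{x\in F}\tfrac12\|x-c\|^2,\qquad F=\{x\in\mathcal K:\mathcal Ax=b\}.\tag{1}$$
It has a unique solution $x^*$ if $F\neq\emptyset$. Otherwise $v^*=+\infty$. The dual problem is to maximize
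$$\theta(y)=\min_{x\in\mathcal K}L(x;y),\qquad L(x;y)=\tfrac12\|x-c\|^2-\langle y,\mathcal Ax-b\rangle .\tag{2}$$
Clearly $\theta\le v^*$. Put
$$x(y)=p_{\mathcal K}(c+\mathcal A^*y),\qquad \nu(y)=c+\mathcal A^*y-x(y),\qquad g(y)=\mathcal Ax(y)-b .$$
Since $L(\cdot\,;y)$ differs from $\frac12\|\cdot-c-\mathcal A^*y\|^2$ by a constant, $x(y)$ attains the minimum in (2). When $\mathcal K$ is a cone, $\langle\nu(y),x(y)\rangle=0$, which gives the formula of [Mal01, Theorem 4.1]:
$$\theta(y)=\langle b,y\rangle+\tfrac12\|c\|^2-\tfrac12\|x(y)\|^2.\tag{3}$$

For $q\in(0,1]$, we say that the *error bound* $(H_q)$ holds if $F\ne\emptyset$ and there is $\kappa>0$ such that
$$\operatorname{dist}(x,F)\le\kappa\|\mathcal Ax-b\|^q\quad\text{for all }x\in\mathcal K\text{ with }\|x-c\|\le R:=\|x^*-c\| .$$
This assumption will serve only for rates.

In both examples below, $\mathcal K$ is the cone $\mathcal S_2^+$ of positive semidefinite $2\times2$ matrices, with the Frobenius norm.

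**Example (No dual solution).** Impose $X_{22}=0$ and let $c=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. The projection is $\operatorname{Diag}(1,0)$. At a dual solution $y$, the point $x(y)$ would be this projection, so $\nu(y)=\begin{pmatrix}0&1\\1&y\end{pmatrix}$ would be negative semidefinite. This never happens. $\square$

**Example (A small gradient is not enough).** Let $\mathcal AX=(2X_{12},X_{22})$, $b=0$ and $c=0$, so that $x^*=0$ and $v^*=0$. For $y=(t,1-t^2)$, the eigenvalues of $\mathcal A^*y$ are $1$ and $-t^2$, and
$$x(y)=\frac1{1+t^2}\begin{pmatrix}t^2&t\\t&1\end{pmatrix},\qquad\theta(y)=-\frac12 .$$
As $t\to\infty$, the residual $g(y)$ tends to zero, but $x(y)$ tends to the wrong feasible point. Proving that the dual gradients vanish therefore does not prove convergence to the projection. $\square$

# 2 Lagrangian duality

The two lemmas of this section are standard in substance. We prove them in the form needed later.

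**Lemma 2.1** *The function $\theta$ is concave and differentiable, with Lipschitz gradient $\nabla\theta=-g$. Let $y,y'\in\mathcal Y$ and $h=x(y)-x(y')$. Then $\langle\nu(y),h\rangle\ge0$ and*
$$\theta(y')-\langle g(y'),y-y'\rangle-\theta(y)=\tfrac12\|h\|^2+\langle\nu(y),h\rangle,\tag{4}$$
$$\langle g(y)-g(y'),y-y'\rangle\ge\|h\|^2+\langle\nu(y),h\rangle .\tag{5}$$
*If $F\ne\emptyset$, then also*
$$\tfrac12\|x(y)-x^*\|^2\le v^*-\theta(y).\tag{6}$$

**Proof.** Expanding the square gives
$$L(x;y)-\theta(y)=\tfrac12\|x(y)-x\|^2+\langle\nu(y),x(y)-x\rangle,$$
where the last term is nonnegative for $x\in\mathcal K$. The choices $x=x(y')$ and $x=x^*$ give (4) and (6).

Add (4) to the same identity with $y$ and $y'$ exchanged. The left sides sum to $\langle g(y)-g(y'),y-y'\rangle$, which gives (5). Since $g$ is $\|\mathcal A\|^2$-Lipschitzian, the left side of (4) lies between $0$ and $\|\mathcal A\|^2\|y-y'\|^2$. This proves the first assertion. $\square$

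**Lemma 2.2** *One always has $\sup\theta=v^*$. Under $(H_q)$, for each $\lambda>0$ there is $u_\lambda\in\mathcal Y$ such that*
$$v^*-\theta(u_\lambda)+\frac{\|u_\lambda\|^2}{\lambda}\le(\kappa R)^{2/(2-q)}\lambda^{-q/(2-q)}.$$

**Proof.** Let $z_\lambda$ minimize $\frac12\|x-c\|^2+\frac\lambda2\|\mathcal Ax-b\|^2$ over $\mathcal K$. Put $u_\lambda=\lambda(b-\mathcal Az_\lambda)$ and $r=\|\mathcal Az_\lambda-b\|$. The optimality condition says that $z_\lambda=x(u_\lambda)$, so
$$\theta(u_\lambda)=\tfrac12\|z_\lambda-c\|^2+\lambda r^2,\qquad \lambda r^2=\|u_\lambda\|^2/\lambda .$$
If $\sup\theta<\infty$, then $z_\lambda$ is bounded and $\mathcal Az_\lambda\to b$ as $\lambda\to\infty$. A weak cluster point $z$ belongs to $F$ and satisfies $\frac12\|z-c\|^2\le\sup\theta$. Together with $\theta\le v^*$, this proves $\sup\theta=v^*$.

Assume $(H_q)$. From $\theta(u_\lambda)\le v^*$ we get $\|z_\lambda-c\|\le R$, hence $R\le\|z_\lambda-c\|+\kappa r^q$. Therefore
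$$\lambda r^2\le v^*-\theta(u_\lambda)+\lambda r^2=\tfrac12\big(R^2-\|z_\lambda-c\|^2\big)\le\kappa Rr^q .$$
Thus $r\le(\kappa R/\lambda)^{1/(2-q)}$. Substitute this in the last term. $\square$

# 3 BFGS on the dual function

## 3.1 The algorithm

Here is Algorithm 5.3 of [Mal01], with its BFGS iteration written out. Arithmetic is assumed exact.

**Algorithm 3.1 (Conic Dual Algorithm)** *Choose $0<\sigma_1<\sigma_2<1$, $y_0\in\mathcal Y$, and a bounded self-adjoint positive definite operator $B_0$ with bounded inverse. For $k=0,1,\dots$:*

1. *Compute $x_k=x(y_k)$ and $g_k=\mathcal Ax_k-b$. Stop if $g_k=0$.*
2. *Take any $\alpha_k>0$ for which $s_k=-\alpha_kB_k^{-1}g_k$, $y_{k+1}=y_k+s_k$ and $d_k=-\langle g_k,s_k\rangle$ satisfy the Wolfe conditions*
$$\theta(y_{k+1})-\theta(y_k)\ge\sigma_1d_k,\qquad\langle g(y_{k+1}),s_k\rangle\ge-\sigma_2d_k.\tag{7}$$
3. *With $\gamma_k=g_{k+1}-g_k$ and $\rho_k=\langle\gamma_k,s_k\rangle$, set*
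$$B_{k+1}=B_k-\frac{B_ks_k\otimes B_ks_k}{\langle B_ks_k,s_k\rangle}+\frac{\gamma_k\otimes\gamma_k}{\rho_k}.$$

A finite run settles the problem. If $g_k=0$, then $y_k$ maximizes $\theta$, and $x_k=x^*$ by Lemma 2.2 and (6). A Wolfe step exists whenever $\theta$ is bounded above on the search ray [NW06, Lemma 3.1]. So if step 2 is impossible, the concave function $\theta$ tends to $+\infty$ on that ray, and $F=\emptyset$. **From now on the run is infinite.**

In Sections 3 and 4 we take $B_0=I$. The general case reduces to this one on replacing $(y,\mathcal A,b)$ by $(B_0^{1/2}y,B_0^{-1/2}\mathcal A,B_0^{-1/2}b)$. This substitution preserves $x_k$, $\theta(y_k)$, $\mathcal A^*y_k$ and $\langle b,y_k\rangle$, and measures the residuals in an equivalent norm.

We have $d_j>0$ and
$$\langle B_js_j,s_j\rangle=\alpha_jd_j,\qquad\rho_j\ge(1-\sigma_2)d_j,\qquad B_{j+1}=B_j-\frac{\alpha_j}{d_j}\,g_j\otimes g_j+\frac{\gamma_j\otimes\gamma_j}{\rho_j}.\tag{8}$$
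As usual, $\rho_j>0$ keeps the operators positive definite and invertible.

Put $h_j=x_{j+1}-x_j$ and $\omega_j=\langle\nu(y_{j+1}),h_j\rangle\ge0$. Since the dual values increase, (4) and (5) give
$$\tfrac12\|h_j\|^2+\omega_j\le d_j,\qquad\|h_j\|^2+\omega_j\le\rho_j.\tag{9}$$
Finally, set $\ell=\|\mathcal A\|^2$, $\eta=\sigma_1(1-\sigma_2)$ and, for $k\ge1$,
$$\Gamma_k=(1+\ell k/m_k)^{m_k/k},\qquad m_k=\min\{k,m\}.$$
Bernoulli's inequality gives $\Gamma_k\le1+\ell$. If $m<\infty$, then $\Gamma_k\to1$.

## 3.2 Trace and determinant

The next lemma is Powell's argument [Pow76], arranged so that the dimension may be infinite.

**Lemma 3.2** *For $k\ge1$,*
$$\Big(\prod_{j<k}\alpha_j\Big)^{1/k}\ge\frac{1-\sigma_2}{\Gamma_k},\qquad\sum_{j<k}\frac{\alpha_j}{d_j}\|g_j\|^2\le1+(1+\ell)k.$$

**Proof.** Let $E=\operatorname{span}\{g_0,\dots,g_k\}$. By (8), $B_0,\dots,B_k$ leave $E$ invariant, so $E$ contains $s_0,\dots,s_{k-1}$. We take traces and determinants on $E$.

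Since $\gamma_j=\mathcal Ah_j$, (9) gives $\|\gamma_j\|^2\le\ell\rho_j$. Hence $G=\sum_{j<k}\gamma_j\otimes\gamma_j/\rho_j$ has trace at most $\ell k$ and rank at most $m_k$. Taking traces in (8) and using $\operatorname{tr}B_k>0$ proves the second inequality.

We also have $B_k\preceq I+G$, so $\det B_k\le\Gamma_k^k$. The BFGS determinant formula gives
$$\frac{\det B_{j+1}}{\det B_j}=\frac{\rho_j}{\langle B_js_j,s_j\rangle}\ge\frac{1-\sigma_2}{\alpha_j}.$$
Multiplying over $j<k$ proves the first inequality. $\square$

## 3.3 Distance to an arbitrary multiplier

The usual way from gradients to values is the bound $\theta(u)-\theta(y_j)\le\|g_j\|\,\|y_j-u\|$. It is of no help without control of $\|y_j\|$. We estimate the scalar product $\langle g_j,y_j-u\rangle$ directly, by following the distance to $u$ in the metric $B_j$. Such potentials are familiar for other variable metric methods; see for instance [HAK07]. What is specific here is that the growth of the potential is controlled by the *primal* iterates.

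**Lemma 3.3** *For every $u\in\mathcal Y$ and $k\ge1$,*
$$\sum_{j<k}\frac{\alpha_j}{d_j}\langle g_j,y_j-u\rangle^2\le T_k(u):=\|y_0-u\|^2+\sum_{j<k}\Big(d_j+\|x_{j+1}-c-\mathcal A^*u\|^2\Big).$$

**Proof.** Let $V_j=\langle B_j(y_j-u),y_j-u\rangle$. The self-adjoint operator $B_j-(\alpha_j/d_j)\,g_j\otimes g_j$ annihilates $s_j$. Its quadratic form thus takes the same value at $y_{j+1}-u$ and at $y_j-u$. By (8),
$$V_{j+1}=V_j-\frac{\alpha_j}{d_j}\langle g_j,y_j-u\rangle^2+\frac{\langle\gamma_j,y_{j+1}-u\rangle^2}{\rho_j}.\tag{10}$$
Put $z=x_{j+1}-c-\mathcal A^*u$. Then $\mathcal A^*(y_{j+1}-u)=\nu(y_{j+1})+z$, so
$$\langle\gamma_j,y_{j+1}-u\rangle=\omega_j+\langle h_j,z\rangle .$$
The Cauchy–Schwarz inequality and (9) yield
$$\big(\omega_j+\langle h_j,z\rangle\big)^2\le\big(\omega_j+\|h_j\|^2\big)\big(\omega_j+\|z\|^2\big)\le\rho_j\big(d_j+\|z\|^2\big).$$
Insert this in (10), sum over $j<k$, and use $V_k\ge0$. $\square$

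**Theorem 3.4** *For every $u\in\mathcal Y$ and $k\ge1$, whether or not (1) is feasible,*
$$\theta(u)-\theta(y_k)\le\frac{\Gamma_k\,T_k(u)}{\eta\,k^2}.\tag{11}$$

**Proof.** Let $\Delta_j=\theta(u)-\theta(y_j)$ and $\varphi_j=\langle g_j,y_j-u\rangle$. We may assume $\Delta_k>0$, so that $\Delta_0>\dots>\Delta_k>0$. Concavity gives $\varphi_j\ge\Delta_j$. We telescope reciprocals, as in [DJYZ26]: by (7),
$$\frac{\sigma_1d_j}{\varphi_j^2}\le\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\le\frac1{\Delta_{j+1}}-\frac1{\Delta_j}.$$
Thus $\sum_{j<k}d_j/\varphi_j^2\le1/(\sigma_1\Delta_k)$. Lemmas 3.2 and 3.3 and the arithmetic-geometric mean inequality now give
$$\frac{1-\sigma_2}{\Gamma_k}\le\Big(\prod_{j<k}\frac{\alpha_j\varphi_j^2}{d_j}\Big)^{1/k}\Big(\prod_{j<k}\frac{d_j}{\varphi_j^2}\Big)^{1/k}\le\frac{T_k(u)}k\cdot\frac1{\sigma_1k\Delta_k}.\qquad\square$$

# 4 Convergence of the Conic Dual Algorithm

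## 4.1 From dual values to the projection

When $F\neq\emptyset$, we measure progress by
$$e_k=v^*-\theta(y_k),\qquad r_k=\min_{j<k}\big(\|g_j\|^2+\langle g_j,y_j\rangle^2\big)^{1/2}.$$
Note that $\langle g_j,y_j\rangle=\frac12\|x_j-c\|^2-\theta(y_j)$. So $r_k$ is computable, and bounds both the infeasibility and the primal-dual gap of a single iterate.

**Theorem 4.1** *Let $\mathcal K$ be any nonempty closed convex set. In every infinite run of Algorithm 3.1, $\theta(y_k)$ increases to $v^*\in[0,+\infty]$. Moreover:*

*(i) If $F\ne\emptyset$, then $\|x_k-x^*\|^2\le2e_k\to0$ and $r_k=o(k^{-1/2})$.*

*(ii) If $F=\emptyset$ and $\mathcal K$ is a cone, then $\hat y_k=y_k/\langle b,y_k\rangle$ is defined for large $k$, and*
$$\langle b,\hat y_k\rangle=1,\qquad p_{\mathcal K}(\mathcal A^*\hat y_k)\to0.$$

The sequence in (ii) certifies infeasibility, because a feasible $x$ would satisfy $1=\langle x,\mathcal A^*\hat y_k\rangle\le\|x\|\,\|p_{\mathcal K}(\mathcal A^*\hat y_k)\|$. This includes the case where the cone and the affine subspace are at distance zero.

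**Proof.** If $\theta(y_k)\to+\infty$, then $v^*=+\infty$. Suppose instead that $\theta(y_k)$ has a finite limit $\bar\theta$. By (7) and (9), the series $\sum d_j$ and $\sum\|h_j\|^2$ converge. For $k>J$,
$$\|x_k-x_J\|^2\le k\sum_{j\ge J}\|h_j\|^2 .$$
As $J$ is arbitrary, $\|x_k\|^2=o(k)$. Hence $T_k(u)=o(k^2)$ for each fixed $u$, and (11) gives $\theta(u)\le\bar\theta$. By Lemma 2.2, $\bar\theta=v^*$.

(i) The first assertion now follows from (6). In particular $(x_k)$ is bounded and $T_k(0)=O(k)$. Lemmas 3.2 and 3.3 give
$$r_k^2\sum_{j<k}\frac{\alpha_j}{d_j}=O(k).$$
By the arithmetic-geometric mean inequality and the first part of Lemma 3.2, $r_k^2\le C(\prod_{j<k}d_j)^{1/k}$, with $C$ independent of $k$. Apply the same mean inequality to the numbers $(j+1)^2d_j$. Using $k!\ge(k/3)^k$, then $\sigma_1d_j\le e_j-e_{j+1}$ and a summation by parts, we get
$$r_k^2\le\frac{9C}{k^3}\sum_{j<k}(j+1)^2d_j\le\frac{9C}{\sigma_1k^3}\sum_{j<k}(2j+1)e_j.\tag{12}$$
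Since $e_j\to0$, this is $o(1/k)$.

(ii) By (3), $\langle b,y_k\rangle\to+\infty$ and $\|x_k\|^2\le2\langle b,y_k\rangle$ for large $k$. The projection is positively homogeneous and 1-Lipschitzian, so
$$\|p_{\mathcal K}(\mathcal A^*\hat y_k)\|\le\frac{\|x_k\|+\|c\|}{\langle b,y_k\rangle}\to0.\qquad\square$$

If $m<\infty$ and the dual has no solution, then $\|y_k\|\to\infty$, since a cluster point would maximize $\theta$. On a feasible problem the primal sequence converges nonetheless.

## 4.2 Rates

**Theorem 4.2** *Consider an infinite run of Algorithm 3.1.*

*(i) If the dual has a solution $y^*$, then*
$$e_k=O(1/k),\qquad\|x_k-x^*\|^2=O(1/k),\qquad r_k=O(1/k).$$
*If in addition $m<\infty$, then, whatever $y_0$ and $B_0$ are,*
$$\limsup_{k\to\infty}k\,e_k\le\frac{\operatorname{dist}(c+\mathcal A^*y^*,\mathcal K)^2}{\sigma_1(1-\sigma_2)}.$$

*(ii) If $(H_q)$ holds, with or without a dual solution, then*
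$$e_k=O\big(k^{-q/(2-q)}\big),\qquad\|x_k-x^*\|^2=O\big(k^{-q/(2-q)}\big),\qquad r_k=O\big(k^{-1/(2-q)}\big).$$

**Proof.** By (6) and (12), it suffices to bound $e_k$.

(i) Lemma 2.2 shows that $v^*=\theta(y^*)$ is finite, so $F\neq\emptyset$, and (6) gives $x^*=x(y^*)$. Since $x_k\to x^*$ and $\sum d_j<\infty$,
$$T_k(y^*)/k\to\|x^*-c-\mathcal A^*y^*\|^2=\operatorname{dist}(c+\mathcal A^*y^*,\mathcal K)^2.$$
Apply (11) with $u=y^*$.

(ii) As $(x_k)$ is bounded and $\sum d_j<\infty$, (11) provides $C\ge1$, independent of $u$ and $k$, such that
$$e_k\le v^*-\theta(u)+C\,\frac{1+\|u\|^2}k .$$
Take $u=u_\lambda$ from Lemma 2.2 with $\lambda=k$, and note that $q/(2-q)\le1$. $\square$

# 5 The exponents are attained

**Theorem 5.1** *Let $q\in(0,1]$ and $0<\sigma_1<\sigma_2<1$. There is a problem (1), with a closed convex cone $\mathcal K\subset\mathbb R^5$ and two independent affine constraints, which satisfies $(H_q)$ and admits a run of Algorithm 3.1 such that*
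$$e_k\asymp\|x_k-x^*\|^2\asymp k^{-q/(2-q)},\qquad r_k\asymp k^{-1/(2-q)}.$$
*Each step of this run also maximizes $\theta$ on its search line. For $q=1$, the dual has a solution.*

We prescribe the iterates first and build the problem afterwards. This strategy, and the use of conjugacy to determine search directions in the plane, come from the nonconvex counterexamples of Powell [Pow84] and Dai [Dai02].

## 5.1 A planar trajectory

Set
$$\mu=\max\{\sigma_1,\tfrac9{10}\},\qquad P=\frac5{1-\mu},\qquad\beta=\frac1{P+2},\qquad M=\frac{72}\beta .$$
We shall choose $\varepsilon>0$ small and then $n_0\ge1/\varepsilon$ large. In this section the constants in $O(\cdot)$ depend only on $\mu$, and $a\simeq a'$ means $a=a'(1+O(\varepsilon))$. For $n\ge0$ put
$$C_n=(n+n_0)^{-1/(2-q)},\qquad\delta_n=MC_n^2,\qquad W_n=\varepsilon^nC_n .$$
Then $1-\varepsilon\le C_{n+1}/C_n\le1$ and $\sum\delta_n<\infty$. The indices $3n,3n+1,3n+2$ form *block $n$*.

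**Gradients.** With parameters $\lambda_n\in[2,4]$, let
$$t_{3n-1}=2\varepsilon^{n-1},\qquad t_{3n}=\varepsilon^n,\qquad t_{3n+1}=\lambda_n\varepsilon^{n+1}.$$
Starting from $a_{-1}=\varepsilon C_0/2$, define $a_l$ and $w_l$ for $l\ge0$ by
$$w_l=a_l(t_l-t_{l+1})=a_{l-1}(t_{l-1}-t_{l+1}).\tag{13}$$
The three ratios $a_l/a_{l-1}$ in block $n$ are
$$\frac{2-\lambda_n\varepsilon^2}{\varepsilon(1-\lambda_n\varepsilon)},\qquad\frac1{2-\lambda_n\varepsilon},\qquad\frac{(\lambda_n-1)\varepsilon}{2-\varepsilon}.$$
Their product is continuous in $\lambda_n$ and is $\simeq(\lambda_n-1)/2$. We can therefore choose $\lambda_n$ to make it equal to $C_{n+1}/C_n$. Then $\lambda_n\simeq3$ and $a_{3n-1}=\varepsilon C_n/2$ for all $n$. Up to factors $1+O(\varepsilon)$, we obtain the following values.

| $l$ | $a_l$ | $a_lt_l$ | $w_l$ |
|---|---|---|---|
| $3n$ | $C_n$ | $W_n$ | $W_n$ |
| $3n+1$ | $C_n/2$ | $\frac32\varepsilon W_n$ | $-W_n$ |
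| $3n+2$ | $\varepsilon C_n/2$ | $\varepsilon W_n$ | $\varepsilon W_n$ |

Define $g_l=a_l(-t_l,1)\in\mathbb R^2$ for $l\ge0$.

**Steps.** Let $s_l=(d_l/w_l)(1,t_{l+1})$, where $d_{3n}=P\delta_n$, $d_{3n+2}=2\delta_n$, and $d_{3n+1}$ is chosen so that the second coordinates of the three steps of block $n$ sum to zero. Up to factors $1+O(\varepsilon)$, these coordinates are
$$3\varepsilon P\delta_n/C_n,\qquad-2d_{3n+1}/C_n,\qquad2\delta_n/C_n .$$
Hence $d_{3n+1}\simeq\delta_n$. Finally put
$$y_j=\sum_{l<j}s_l,\qquad e_j=\mu\sum_{l\ge j}d_l,\qquad D_{ji}=e_j-e_i-\langle g_i,y_j-y_i\rangle .$$
We will check that $g_j,s_j,d_j,y_j,e_j$ have their earlier meanings for a suitable problem. By construction,
$$\langle g_i,s_l\rangle=-N_{il}\,d_l,\qquad N_{il}=\frac{a_i(t_i-t_{l+1})}{w_l},$$
and (13) gives
$$N_{l-1,l}=N_{ll}=1,\qquad N_{l+1,l}=0.\tag{14}$$

**Lemma 5.2** *If $\varepsilon$ is small enough, depending only on $\mu$, then $D_{ji}\ge\beta|e_i-e_j|$ for all $i,j\ge0$. Moreover $\langle g_j,y_j\rangle=O(\delta_n)$ for $j$ in block $n$.*

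**Proof.** We first establish two facts.

(a) If $l\in\{3n,3n+2\}$, then $N_{il}\ge1$ for $i\le l$, and $N_{il}\le O(\varepsilon)$ for $i>l$.

(b) If $l=3n+1$, then $N_{il}\ge-2N_{i,3n}$ for $i<l$, and $N_{il}\le2+O(\varepsilon)$ for $i>l$.

For $i\le3n$ we have $t_i\ge\varepsilon^n$, so
$$N_{i,3n}\simeq\frac{a_it_i}{W_n},\qquad N_{i,3n+2}\simeq\frac{a_it_i}{\varepsilon W_n},\qquad N_{i,3n+1}\ge-(1+O(\varepsilon))\frac{a_it_i}{W_n}.$$
By the table and $W_{n+1}\le\varepsilon W_n$, the ratio $a_it_i/W_n$ is at least $1-O(\varepsilon)$ for $i\le3n$, and at least $\frac32-O(\varepsilon)$ for $i\le3n-2$. With (14) for $i\in\{l-1,l\}$, this proves the lower bounds.

For $i>3n$ we have $a_it_i=O(\varepsilon W_n)$, so $N_{i,3n}\le O(\varepsilon)$. For $i>3n+3$ we have $a_it_i=O(\varepsilon^2W_n)$, so $N_{i,3n+2}\le O(\varepsilon)$; the case $i=3n+3$ is covered by (14). Lastly, for $i>3n+1$,
$$N_{i,3n+1}\le2\varepsilon^na_i/|w_{3n+1}|\le2+O(\varepsilon).$$
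This proves (a) and (b).

Now let $i<j$. Then
$$D_{ji}=\sum_{l=i}^{j-1}(N_{il}-\mu)d_l .$$
Pair each index $l=3n+1>i$ with its predecessor. With $N=N_{i,3n}\ge1$, such a pair contributes at least
$$(1-\mu)NP\delta_n-(2N+1)(1+O(\varepsilon))\delta_n\ge5N\delta_n-4N\delta_n\ge\beta(d_{3n}+d_{3n+1}).$$
An unpaired index has $N_{il}\ge1$ and contributes at least $(1-\mu)d_l\ge\beta d_l$.

Next let $i>j$. Then
$$D_{ji}=\sum_{l=j}^{i-1}(\mu-N_{il})d_l .$$
Pair each index $l=3n+1<i-1$ with its successor. Such a pair contributes at least
$$(3\mu-2-O(\varepsilon))\delta_n\ge\delta_n/2\ge\beta(d_{3n+1}+d_{3n+2}).$$
An unpaired index has $N_{il}\le O(\varepsilon)$, by (a) or (14), and contributes at least $\beta d_l$. In both cases $D_{ji}\ge\beta\sum d_l\ge\beta|e_i-e_j|$.

Finally, let $j$ be in block $n$. The second coordinate of $y_{3n}$ vanishes, so that of $y_j$ is $O(\delta_n/C_n)$. The first coordinates of $s_{3n'-1}$, $s_{3n'}$ and $s_{3n'+1}$ are $O(\delta_{n'}/W_{n'})$, and $\delta_{n'}/W_{n'}$ at least doubles from one block to the next. So the first coordinate of $y_j$ is $O(\delta_n/W_n)$. Since $a_j=O(C_n)$ and $a_jt_j=O(W_n)$, the last assertion follows. $\square$

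## 5.2 The cone

**Proof (of Theorem 5.1).** Fix $\varepsilon$ as in Lemma 5.2. Let $\mathcal A:\mathbb R^5\to\mathbb R^2$ select the first two coordinates, and let $b=0$ and $c=(0,0,1,1,0)$.

*The primal points.* Put
$$S_j=1+2e_j-\langle g_j,y_j\rangle,\qquad Q_j=1+(2-\beta^2)e_j-\|g_j\|^2.$$
Both numbers are $1+O(e_j)$, and $e_j\le e_0\to0$ as $n_0\to\infty$. For large $n_0$ we may thus define
$$\tau_j=\tfrac12\Big(S_j+\sqrt{2Q_j-S_j^2}\Big),\qquad\zeta_j=\tfrac12\Big(S_j-\sqrt{2Q_j-S_j^2}\Big).$$
These are Lipschitz functions of $(S_j,Q_j)$ near $(1,1)$, with $\tau_j\ge\frac12$ and $\zeta_j=O(e_j)$. Set
$$x_j=\big(g_j,\tau_j,\zeta_j,\beta\sqrt{e_j}\big)\in\mathbb R^5 .$$
Since $\tau_j+\zeta_j=S_j$ and $\tau_j^2+\zeta_j^2=Q_j$,
$$\|x_j\|^2=\langle x_j,c+\mathcal A^*y_j\rangle=1+2e_j.\tag{15}$$

We claim that, for large $n_0$,
$$\|x_i-x_j\|^2\le2\beta|e_i-e_j|\quad\text{for all }i,j.\tag{16}$$
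Let $i\ne j$, with $\min\{i,j\}$ in block $n$. Then $|e_i-e_j|\ge\delta_n/2$ and $\|g_i\|,\|g_j\|\le3C_n$. The first two coordinates contribute at most $36C_n^2=\beta\delta_n/2\le\beta|e_i-e_j|$. The fifth contributes at most $\beta^2|e_i-e_j|$. By Lemma 5.2, $|S_i-S_j|+|Q_i-Q_j|=O(|e_i-e_j|)$, so the third and fourth contribute $O(e_0)|e_i-e_j|$. This proves (16).

*The projections.* Let $\mathcal K$ be the closed convex cone generated by the $x_j$ and $f=(0,0,0,0,1)$. Put $\nu_j=c+\mathcal A^*y_j-x_j$. By (15), (16) and Lemma 5.2,
$$\langle\nu_j,x_i\rangle=\tfrac12\|x_i-x_j\|^2-D_{ji}\le0,$$
with equality for $i=j$. Also $\langle\nu_j,f\rangle=-\beta\sqrt{e_j}\le0$. Hence $x(y_j)=x_j$ and $g(y_j)=g_j$, and (3) gives $\theta(y_j)=\frac12-e_j$.

The point $(0,0,1,0,0)=\lim x_j$ is feasible and has objective value $\frac12$. By weak duality it is $x^*$, and $e_j=v^*-\theta(y_j)$.

*The run.* We have $\theta(y_{l+1})-\theta(y_l)=\mu d_l$, while (14) gives $-\langle g_l,s_l\rangle=d_l$ and $\langle g_{l+1},s_l\rangle=0$. So each step satisfies (7) and maximizes $\theta$ on its line.

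Since $\langle g_0,s_0\rangle<0$, there is a symmetric positive definite $B_0$ with $B_0s_0=-g_0$. Suppose that the algorithm has produced $s_0,\dots,s_{l-1}$, with $l\ge1$. The secant equation $B_ls_{l-1}=\gamma_{l-1}$ gives
$$\langle B_l^{-1}g_l,\gamma_{l-1}\rangle=\langle g_l,s_{l-1}\rangle=0,$$
and (14) gives $\langle s_l,\gamma_{l-1}\rangle=0$. As $\gamma_{l-1}\ne0$, the planar vectors $s_l$ and $-B_l^{-1}g_l$ are parallel. Both have a negative scalar product with $g_l$, so $s_l=-\alpha_lB_l^{-1}g_l$ for some $\alpha_l>0$. By induction, $(y_j)$ is a run of Algorithm 3.1.

For $j$ in block $n$ we have $a_j\asymp\|g_j\|\asymp C_n$ and $e_j\asymp C_n^q$, where the constants may now depend on all the fixed parameters. Moreover $\|x_j-x^*\|^2\ge\beta^2e_j$. These are the announced lower bounds.

*The error bound.* Let $x=\sum\xi_jx_j+\xi f$ be a finite nonnegative combination. Setting its first, second and fourth coordinates to zero gives a nonnegative combination of $x^*$ and $f$, which is feasible. There is $\kappa_0$ with $\|g_j\|+|\zeta_j|\le\kappa_0a_j^q$ for all $j$. By Hölder's inequality,
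$$\operatorname{dist}(x,F)\le\kappa_0\sum\xi_ja_j^q\le\kappa_0\Big(\sum\xi_j\Big)^{1-q}\Big(\sum\xi_ja_j\Big)^q\le\kappa_0(2\|x\|)^{1-q}\|\mathcal Ax\|^q .$$
The last step uses $\tau_j\ge\frac12$ and the fact that $\sum\xi_ja_j$ is the second coordinate of $\mathcal Ax$. By continuity the bound extends to $\mathcal K$. So $(H_q)$ holds, and Theorem 4.2 supplies the matching upper bounds.

For $q=1$, the multipliers $u_\lambda$ of Lemma 2.2 are bounded, and any cluster point as $\lambda\to\infty$ is a dual solution. $\square$

# 6 Illustration: semidefinite least-square

## 6.1 Rates from the singularity degree

Let $\mathcal K=\mathcal S_n^+$, $\mathcal Y=\mathbb R^m$ and $F\ne\emptyset$. The *singularity degree* $d$ is the least number of facial reduction steps needed to reach the smallest face of $\mathcal S_n^+$ containing $F$. It is finite, and it is zero under the Slater condition. We use the following known result.

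**Theorem 6.1 (Sturm [Stu00]; see also [DW17, Theorem 4.5.1])** *For each bounded set $\mathcal B\subset\mathcal S_n^+$ there is $\kappa>0$ such that*
$$\operatorname{dist}(X,F)\le\kappa\operatorname{dist}\big(X,\{Z:\mathcal AZ=b\}\big)^{2^{-d}}\quad\text{for all }X\in\mathcal B.$$

**Theorem 6.2** *On a feasible semidefinite least-square problem of singularity degree $d$, every run of Algorithm 3.1 either stops at the projection $X^*$ or satisfies*
$$\|X_k-X^*\|=O\big(k^{-1/(2^{d+2}-2)}\big),\qquad r_k=O\big(k^{-2^d/(2^{d+1}-1)}\big).$$

**Proof.** The distance from $X$ to the affine subspace is at most a constant times $\|\mathcal AX-b\|$. So $(H_q)$ holds with $q=2^{-d}$, and Theorem 4.2(ii) applies. $\square$

The algorithm performs no facial reduction and does not need to know $d$. The first example of Subsection 1.3 has $d=1$ and no dual solution, and the theorem gives $\|X_k-X^*\|=O(k^{-1/6})$.

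## 6.2 Extensions and limits

**Several convex sets.** Let $\mathcal K_1,\dots,\mathcal K_N$ be closed convex sets with a common point. Apply the algorithm to their product, with data $(c,\dots,c)$ and constraints $x^1=\dots=x^N$. Each evaluation of $\theta$ requires one projection onto each set. By Theorem 4.1, every component converges in norm to the projection of $c$ onto $\bigcap_i\mathcal K_i$. This is a BFGS counterpart of the theorem of Boyle and Dykstra [BD86], under the same hypothesis.

**What is left open.** The cones of Theorem 5.1 are built for the purpose, and those problems have no Slater point. The theorem does not show that the exponents are optimal for $\mathcal S_n^+$, or under the Slater condition. Limited-memory updates are not covered either, since (10) relies on the full BFGS recursion.
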